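# The Statistical Limit of Representation Learning under Arbitrary Blockwise Missingness and Signal Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-source data, subject groups observe different feature blocks, and signal strength varies across groups, blocks and latent directions. Existing guarantees for aligned embeddings require each source to be strong enough for its own principal component analysis. We determine the optimal error with no such requirement. Under Gaussian noise, for every missingness pattern and every signal, the error is governed by a system of $r\times r$ matrix equations and by the stability of a completion problem of bounded size. One estimator, Iterated Anchor Projection, attains this error without knowledge of the signal strengths. A local minimax lower bound matches it, up to constant factors in the error and the noise level that depend only on the rank, the numbers of groups and blocks, and the confidence level. For well-conditioned blocks of arbitrary strengths, we obtain the minimax rate explicitly. It shows that two populations can be aligned through a chain of $L$ groups whose data are indistinguishable from pure noise, at a cost of order $2L$ in the noise variance. The lower bound rests on a dimension-free total variation inequality, proved by a *walk expansion*.

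## 1 Introduction

Integrating several datasets often means placing their subjects in one latent space, although each dataset records only some of the features. In health records and multimodal single-cell studies, the features that link the datasets may carry little signal. A latent direction may also be prominent in one population and almost absent in another.

Liu, Tian and Tang (2026) formulated this combination of *blockwise missingness* and *signal heterogeneity*. Their Anchor Projected PCA (APPCA) denoises a shared block by projecting it onto groupwise subspaces, and handles general patterns by linking such estimates along a chain. Their theory requires every group and every anchor to exceed the spectral norm of the noise. Their bound grows multiplicatively along the chain, the choice of chain is left open, and no lower bound is given.

In this paper, we answer the underlying question: *given any pattern and any signal, how accurately can the subjects be embedded?* We split the Gram matrix of each group and each block into a recoverable part and a residual, by solving a fixed-point equation on the pattern. The optimal squared error is the total residual of the groups plus an alignment term determined by the recoverable parts. Individual groups and blocks may be ill-conditioned, rank deficient or undetectable, and their sizes may differ arbitrarily. No logarithmic factor is lost.

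The answer changes which datasets should be considered useful. A group whose own embedding cannot be estimated may still align its neighbors. This remains true for several such groups in a row, with a different threshold for each length of the chain.

Section 2 gives the setup and a motivating example. Section 3 presents the estimator, Section 4 the theory, and Section 5 its limitations. All proofs are in the Supplementary Material that follows.

### 1.1 Related Work

**Multi-source Data with Blockwise Missingness.** Zhou et al. (2023), Zheng et al. (2024), Zheng and Tang (2025) and Liu et al. (2026) first estimate embeddings or subspaces within sources and then align them. Zheng, De and Kunisky (2026) replace sequential alignment by global synchronization. They analyze a simplified alignment model in ranks one and two, and prove detection lower bounds in rank one. Their method also starts from local embeddings. Chen, Xi and Yu (2024) relate entrywise estimation error under general patterns to network flows and effective resistance, for additive and rank-one matrices. In our resistor network, the conductances themselves depend on the whole pattern.

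**Factor Models with Weak Signals.** Optimal subspace rates are known for one matrix (Cai and Zhang, 2018) and for fully observed views sharing a subspace (Agterberg, 2026; Song, Yang and Ma, 2026). Our fixed-point equation is the Gaussian *state evolution* of low-rank estimation (Lesieur et al., 2017; Miolane, 2017; Reeves, 2020). The closest result in that literature is by Behne and Reeves (2022). They find the limiting Bayes risk for rank-one models with blockwise signal levels, a known prior and proportional dimensions. Such limits have exact constants, but do not give the rate of a vanishing error. They also round vanishing overlaps to zero, whereas those overlaps decide consistency in Section 2.1.

**Techniques.** The projection step comes from Liu et al. (2026). We iterate it as in block Krylov methods (Musco and Musco, 2015), using Gaussian data splitting (see Leiner et al., 2025). The alignment term is a modulus of continuity in the sense of Donoho and Liu (1991), localized as in Cai and Low (2015). The walk expansion is related to the cumulant bound of Schramm and Wein (2022) for low-degree estimators, but it applies to all tests.

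### 1.2 Notation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $|\cdot|$ for the Euclidean norm, and $\preceq$ for the semidefinite order. For matrices with $r$ columns, let
$$\operatorname{dist}(M',M)=\min_{A\in\mathbb R^{r\times r}}\|M'A-M\|_F .$$
Unless stated otherwise, constants $c,C>0$, including those implicit in $\lesssim$ and $\asymp$, depend only on the rank $r$, the total number $m$ of groups and blocks, and a failure probability $\eta\in(0,1)$.

## 2 Problem Setup

Consider $X=\Theta\Phi^\top+\sigma W$, where $\Theta\in\mathbb R^{n\times r}$ has rank $r$, $\Phi\in\mathbb R^{p\times r}$, and $W$ has independent standard Gaussian entries. We take $r$ and $\sigma$ as known.

**(1) The Pattern.** The subject groups and feature blocks are the $m$ vertices of a bipartite graph with edge set $\mathcal E$ and no isolated vertex. We write $g\sim b$ when group $g$ observes block $b$, and $\mathcal G$ for the set of groups. Vertex $v$ contains $d_v\ge 2r$ subjects or features, and $F_v\in\mathbb R^{d_v\times r}$ denotes the corresponding rows of $\Theta$ or $\Phi$. We observe
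$$X_{vw}=F_vF_w^\top+\sigma W_{vw},\qquad v\sim w,$$
with $X_{wv}=X_{vw}^\top$. For a family $(M_v)$, we write $M_{\mathcal G}$ for the vertical stack of $M_g$, $g\in\mathcal G$.

**(2) The Signal Profile.** Heterogeneity is described by the *profile* $S=(S_v)$, where $S_v=F_v^\top F_v$. It is *normalized* if $\sum_gS_g=I$, which a change of latent coordinates always achieves. We make no other assumption on it.

The error of $\widehat\Theta\in\mathbb R^{n\times r}$ is $\operatorname{err}=\operatorname{dist}(\widehat\Theta,U)$, where $U$ is an orthonormal basis of the column space of $\Theta$. When $\Theta^\top\Theta=nI$, this is the loss $\|\Delta\widehat\Theta\|_F/\sqrt n$ of Liu et al. (2026).

### 2.1 A Motivating Case Study

Fix $L\ge1$ and consider a staircase with groups $g_0,\dots,g_{L+1}$ and blocks $b_1,\dots,b_{L+1}$. Block $b_j$ is observed by $g_{j-1}$ and $g_j$. All groups and blocks have size $d$, and $\sigma=1$. Before normalization, the squared singular values of $F_v$ are of order

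- $d$ for the two end groups,
- $d^\alpha$ for the $L$ middle groups,
- $d^\beta$ for the blocks,

where $\alpha,\beta\in(0,1]$.

The groupwise signal condition of Liu et al. (2026) requires $\alpha+\beta\ge1$. When $\alpha+\beta<1$ and the factors are Gaussian, all the data of the middle groups together are asymptotically indistinguishable from noise (Remark 3). Discarding these groups disconnects the two ends. Nevertheless, the ends can be aligned.

**Theorem (Informal).** *The minimax squared error on the staircase is of order*
$$d^{-\beta}+\min\big\{1,\ d^{\,2L(1-\alpha-\beta)-1}\big\}.\tag{1}$$
*Consistent estimation is possible if and only if $\alpha+\beta>1-\frac1{2L}$.*

### 2.2 Overview of the Proposed Approach

Suppose a low-dimensional subspace captures part of $F_w$. Multiplying it by $X_{vw}$ gives a low-dimensional subspace that captures part of $F_v$. The captured fraction may tend to zero. However, once a data block is projected on both sides, its noise has bounded norm, so even a vanishing fraction can suffice for alignment. We therefore propagate subspaces through the whole pattern, and align only at the end.

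## 3 Methodology

**Algorithm 1 (Iterated Anchor Projection).** Set $t_*=3(mr)^2+1$.

*Initialization.* Draw independent standard Gaussian arrays $W^{[0]},\dots,W^{[t_*+1]}$ on the observed entries, with average $\overline W$. Put
$$X^{(t)}=X+\sigma\sqrt{t_*+2}\,(W^{[t]}-\overline W).$$
These are independent copies of the data, with noise variance $(t_*+2)\sigma^2$.

*Stage 1: Subspace Propagation.* Let $\mathcal K_v^0\subseteq\mathbb R^{d_v}$ be spanned by the top $r$ left singular vectors of each $X_{vw}^{(0)}$, $w\sim v$. For $t=1,\dots,t_*$, set
$$\mathcal K_v^t=\mathcal K_v^{t-1}+\sum_{w\sim v}X_{vw}^{(t)}\mathcal K_w^{t-1}.$$
Let $U_v$ be an orthonormal basis of $\mathcal K_v^{t_*}$.

*Stage 2: Global Alignment.* Find matrices $\widehat M_v$ with $r$ columns that come within $\sigma^2$ of the infimum of
$$\sum_{vw\in\mathcal E}\big\|U_v^\top X_{vw}^{(t_*+1)}U_w-M_vM_w^\top\big\|_F^2 .$$
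Return $\widehat\Theta$ with row blocks $\widehat\Theta_g=U_g\widehat M_g$.

The algorithm uses no chain, anchor set or signal strength. Since $\dim\mathcal K_v^t\le rm^{t+1}$, Stage 2 minimizes a quartic whose number of variables is bounded in terms of $r$ and $m$. The methods of Basu, Pollack and Roy (2006) solve it with a number of arithmetic operations independent of $n$ and $p$. Thus the algorithm takes polynomial time for fixed $r$ and $m$.

## 4 Theoretical Results

### 4.1 Estimation Error Bound for Algorithm 1

For $S,H\succeq0$ and $\kappa>0$, define
$$\Psi_\kappa(S,H)=S^{1/2}f\big(S^{1/2}HS^{1/2}/\kappa\big)S^{1/2},\qquad f(x)=\frac{x}{1+x}.$$
For a noise level $\lambda>0$, the *recoverable profile* $Q=Q(\lambda)$ is the largest solution of
$$Q_v=\Psi_{\lambda d_v}(S_v,H_v),\qquad H_v=\sum_{w\sim v}Q_w .\tag{2}$$
It is the limit of iterating (2) from $Q=S$. The *residual* is $R_v=S_v-Q_v$.

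The *alignment modulus* $\omega$ is the supremum of $\operatorname{dist}(M'_{\mathcal G},M_{\mathcal G})$ over all $M_v,M_v'\in\mathbb R^{2r\times r}$ such that
$$Q_v\preceq M_v^\top M_v\preceq S_v\ \text{ for all }v,\qquad\sum_{vw\in\mathcal E}\|M'_vM_w'^\top-M_vM_w^\top\|_F^2\le\lambda .\tag{3}$$
Allowing more rows does not change $\omega$, because the columns of $M_v$ and $M_v'$ span at most $2r$ dimensions. Finally, let
$$\rho^2(S,\lambda)=\underbrace{\sum_{g\in\mathcal G}\operatorname{tr}R_g}_{\text{Unrecoverable Signal}}+\underbrace{\omega^2}_{\text{Alignment Error}} .$$
This quantity is nondecreasing in $\lambda$.

**Theorem 1.** *There is a constant $C$ such that, for every pattern and every $(\Theta,\Phi)$ with normalized profile $S$, Algorithm 1 satisfies*
$$\operatorname{err}\le\rho(S,C\sigma^2)$$
*with probability at least $1-\eta$.*

The proof is in Supplementary Material C.1. Its main step shows that a bounded number of rounds reaches the largest solution of (2) at a constant multiple of the noise level, whatever the condition numbers.

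### 4.2 Matching Lower Bound

Let $\mathsf P_S$ denote the model in which all factor rows are independent and those of $F_v$ have law $N(0,S_v/d_v)$. The realized Gram matrices then equal $S_v$ up to relative errors of order $d_v^{-1/2}$.

**Theorem 2.** *There is a constant $c$ with the following property. For every pattern and every normalized profile $S$, there is a profile $S'$ with $\sum_gS_g'\succ0$ such that:*

1. *the laws of the observed data under $\mathsf P_S$ and $\mathsf P_{S'}$ are within $\eta$ in total variation;*
2. *every estimator, even one that knows $S$ and $S'$, satisfies*
$$\mathsf P_S\{\operatorname{err}<c\,\rho(S,c\sigma^2)\}+\mathsf P_{S'}\{\operatorname{err}<c\,\rho(S,c\sigma^2)\}\le1+\eta .$$

*Moreover, every estimator has $\operatorname{err}^2\ge c\sum_g\operatorname{tr}R_g(c\sigma^2)$ with $\mathsf P_S$-probability at least $1-\eta$.*

The proof is in Supplementary Material C.2.

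**Remark 1.** The lower bound holds at each profile, and uses only an alternative that the data cannot tell apart from it. An estimator that reliably beats this bound at $S$ must fail it at $S'$. Theorems 1 and 2 thus reduce the high-dimensional problem to (2) and (3), in which the dimensions appear only as the coefficients $d_v$.

### 4.3 Explicit Rates

Let $q_v=\lambda_{\min}(Q_v)$. Give edge $vw$ the length $\varepsilon_{vw}=\sqrt{\lambda/(q_vq_w)}\in(0,\infty]$, and let $\operatorname{len}$ denote shortest-path distance.

**Proposition 1.** *(a) If $\sum_{b\sim g}S_b$ is invertible, then*
$$\operatorname{tr}R_g\le\lambda\Big(d_g+\sum_{b\sim g}\sqrt{d_gd_b}\Big)\operatorname{tr}\Big[\Big(\sum_{b\sim g}S_b\Big)^{-1}\Big].$$
*(b) Fix a block $o$. If each group $g$ has a neighbor $b(g)$ with $q_{b(g)}>0$ and $\operatorname{len}(o,b(g))\le1/2$, then*
$$\omega^2\le8\sum_g\Big\{\frac{\lambda}{q_{b(g)}}+\operatorname{tr}(S_g)\operatorname{len}(o,b(g))^2\Big\}.$$

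**Remark 2 (Error Bound Comparison).** Alignment errors add along a path, and the estimator attains the bound for the best path without selecting one. Consider also the $2\times3$ example of Liu et al. (2026) with $n\asymp p$ and $\sigma=1$. The shared block $o$ has $\lambda_{\min}(S_o)\asymp np^\beta$, and each private block has $\lambda_{\min}(S_b)\asymp np$. Part (a) gives $\operatorname{tr}R_g\lesssim1/p$. Hence $H_o\succeq I/2$ for large $p$, and $q_o\asymp np^\beta$. Part (b) with $b(g)=o$ gives $\operatorname{err}\lesssim p^{-1/2}$, with no condition on the individual groups. Their bound is $p^{-1/2}+p^{-\beta}$.

Next, fix strengths $s_v>0$ with $\sum_gs_g=1$, and define
$$\mathcal F_\kappa(s)=\{(\Theta,\Phi):\ \kappa^{-1}s_vI\preceq F_v^\top F_v\preceq\kappa s_vI\ \text{ for all }v\}.$$
For $S_v=s_vI$ we have $Q_v=q_vI$, where $q$ is the largest solution of
$$q_v=\frac{s_v^2h_v}{s_vh_v+\lambda d_v},\qquad h_v=\sum_{w\sim v}q_w .$$
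Let $\operatorname{Res}$ be effective resistance in the pattern with conductances $q_vq_w/\lambda$, and put
$$\rho_0^2(\lambda)=\sum_g(s_g-q_g)+\sum_{g,g'}s_gs_{g'}\min\{1,\operatorname{Res}(g,g')\}.$$

**Theorem 3.** *There are $\kappa_0$ and $c$, depending only on $r$ and $m$, such that for every pattern, all sizes and strengths, and every $\kappa\ge\kappa_0$,*
$$\inf_{\widehat\Theta}\sup_{\mathcal F_\kappa(s)}\mathbb P\{\operatorname{err}\ge c\rho_0(c\sigma^2)\}\ge0.4,\qquad\inf_{\widehat\Theta}\sup_{\mathcal F_\kappa(s)}\mathbb P\{\operatorname{err}>C\rho_0(C\sigma^2)\}\le\eta,$$
*where $C$ also depends on $\kappa$.*

The upper bound is attained by Algorithm 1 after setting to zero the groups that cannot be aligned with the strongest group. Only this last step uses $s$.

**Corollary 1.** *For fixed $L$, the minimax squared error on the staircase, in the sense of Theorem 3, is of order (1).*

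These three results are proved in Supplementary Material C.3. When $1-\frac1{2L}<\alpha+\beta<1$, the proof shows that the second term of (1) scales as $\sigma^{4L}$. For a single matrix, the optimal squared error has only terms in $\sigma^2$ and $\sigma^4$ (Cai and Zhang, 2018). Blockwise missingness produces terms of arbitrarily high order.

### 4.4 New Total Variation Bound

The lower bounds require comparing two high-dimensional mixtures, both of which may be far from pure noise. The following inequality does so, and may be of independent interest.

**Proposition 2.** *Consider a bipartite graph with at most $m$ vertices and sizes $d_v\ge1$. Let $\Gamma_v=N_v+Z_v\in\mathbb R^{d_v\times k}$, where $N_v$ is deterministic and all rows of all $Z_v$ are independent, those of $Z_v$ having law $N(0,\Sigma_v)$. Assume $\|N_v\|\le K$ and $\sqrt{d_v}\|\Sigma_v\|\le1$. For $k\times k$ matrices $B_{vw}=B_{wv}^\top$, let $P_B$ be the law of $(\Gamma_vB_{vw}\Gamma_w^\top+W_{vw})_{vw\in\mathcal E}$. If $B$ and $B'$ both satisfy*
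$$\sqrt{d_v}\,\|\Sigma_vB_{vw}\|\le\frac1{2m}\quad\text{for all ordered pairs }v\sim w,\tag{4}$$
*then*
$$\operatorname{TV}(P_B,P_{B'})\le C(k,m,K)\sum_{vw\in\mathcal E}\|B_{vw}-B'_{vw}\|_F .$$

Revealing the $\Gamma_v$ would give a similar bound with extra factors as large as $(d_vd_w)^{1/4}$. The proof, in Supplementary Material B, instead integrates the hidden factors out one at a time. Each integration extends a walk in the pattern by one edge and gains a constant factor.

**Remark 3.** On the middle groups of the staircase, take $N_v=0$, $\Sigma_v=d^{-1/2}I$ and $B'=0$. Then $\|B_{vw}\|\asymp d^{(\alpha+\beta-1)/2}$, which proves the indistinguishability claimed in Section 2.1.

## 5 Discussion

We have characterized the error of aligned representation learning for every blockwise pattern and signal profile. The value of a source depends on the part of its signal that its neighbors can expose, and this part can be useful when the source alone shows no signal.

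Three limitations remain. The constants grow quickly with $r$ and $m$, so the theory concerns a fixed rank and a fixed number of sources. Algorithm 1 is designed to establish attainability, and a practical version would need fewer rounds and truncated subspaces. Finally, the splitting step uses Gaussian noise of known variance, whereas Liu et al. (2026) allow sub-Gaussian noise.

## Supplementary Material

### A Properties of the Recoverable Profile

For any factorization $S=\Xi^\top\Xi$,
$$S-\Psi_\kappa(S,H)=\Xi^\top(I+\Xi H\Xi^\top/\kappa)^{-1}\Xi.\tag{5}$$
For invertible $S$ this equals $(S^{-1}+H/\kappa)^{-1}$. By continuity, (5) is always increasing in $S$ and decreasing in $H$. Hence the iteration of (2) from $S$ decreases to a solution. That solution dominates every *subsolution*, meaning every family $Q'\succeq0$ with $Q_v'\preceq\Psi_{\lambda d_v}(S_v,\sum_{w\sim v}Q_w')$. In particular, $Q(\lambda)$ decreases in $\lambda$.

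Choose $\Xi_v\in\mathbb R^{r\times r}$ with $S_v=\Xi_v^\top\Xi_v$ and $\Xi_vH_v\Xi_v^\top$ diagonal. There are then numbers $x_{vi}\in[0,1)$ such that
$$Q_v=\Xi_v^\top\operatorname{diag}(x_{vi})\Xi_v,\qquad R_v=\Xi_v^\top\operatorname{diag}(1-x_{vi})\Xi_v,\qquad\Xi_vH_v\Xi_v^\top=\lambda d_v\operatorname{diag}\Big(\frac{x_{vi}}{1-x_{vi}}\Big).\tag{6}$$

**Lemma 1.** *For $v\sim w$,*
$$\|R_v^{1/2}H_vR_v^{1/2}\|\le\lambda d_v,\qquad R_vQ_wR_v\preceq\lambda d_vQ_v,\qquad\|R_v^{1/2}R_w^{1/2}\|^2\le\lambda\sqrt{d_vd_w}.$$

*Proof.* The first two bounds follow from (6) and $Q_w\preceq H_v$.

For the third, replace $H_v$ by $H_v+\epsilon I$ in (2). As $\epsilon\downarrow0$, the largest solutions decrease to a solution of (2) that dominates $Q$, and hence to $Q$. It therefore suffices to treat $\epsilon>0$. The second bound still holds, and now $Q_v$ has the same kernel as $S_v$.

Suppose $\mu=\|R_v^{1/2}R_w^{1/2}\|^2>0$, and take $y\ne0$ with $R_wR_vy=\mu y$. Then $R_vy\neq0$, so $y^\top Q_vy>0$. Applying the second bound twice gives
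$$\mu^2y^\top Q_vy=y^\top R_vR_wQ_vR_wR_vy\le\lambda^2d_vd_w\,y^\top Q_vy.\qquad\square$$

### B Proof of Proposition 2

Condition (4) is convex, so it holds on the segment from $B$ to $B'$. Let $Y\sim P_B$, and let $\varphi$ be smooth and compactly supported with $|\varphi|\le1$. It suffices to bound by $C\|\Delta\|_F$ the derivative of $\mathbb E\varphi(Y)$ when one block $B_{vw}$ moves in a direction $\Delta$.

Let $\nabla_{vw}$ be the matrix of partial derivatives in the entries of $Y_{vw}$, with $\nabla_{wv}=\nabla_{vw}^\top$. These operators act only on $\varphi$. The derivative is
$$\mathbb E\langle\Delta,\Gamma_v^\top\nabla_{vw}\Gamma_w\rangle\varphi(Y).\tag{7}$$

**Step 1: Expansion along walks.** For a walk $\gamma=(v_0,\dots,v_\ell)$, put $\nabla_\gamma=\nabla_{v_0v_1}\cdots\nabla_{v_{\ell-1}v_\ell}$ and $d_\gamma=\prod_{i=1}^{\ell-1}d_{v_i}$. An *open term* is an expression $\mathbb E\langle A,E^\top\nabla_\gamma E'\rangle\varphi(Y)$, with ends $E\in\{N_{v_0},\Gamma_{v_0}\}$ and $E'\in\{N_{v_\ell},\Gamma_{v_\ell}\}$. Gaussian integration by parts in $Z_{v_0}$ gives
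$$\begin{aligned}\mathbb E\langle A,Z_{v_0}^\top\nabla_\gamma E'\rangle\varphi={}&\sum_{u\sim v_0}\mathbb E\langle B_{uv_0}\Sigma_{v_0}A,\ \Gamma_u^\top\nabla_{uv_0}\nabla_\gamma E'\rangle\varphi\\&+\mathbf 1\{E'\text{ is }\Gamma_{v_0}\}\,\langle A,\Sigma_{v_0}\rangle\,\mathbb E\operatorname{tr}(\nabla_\gamma)\varphi .\end{aligned}\tag{8}$$
Call the last term *closed*. The transposed identity applies at the right end.

Start from (7). Whenever an open term of length $\ell$ has an end $\Gamma_u$ with $d_u>\ell$, write $\Gamma_u=N_u+Z_u$ and apply (8), treating the left end first. Lengths never exceed $\max_ud_u$, so the procedure terminates. The final terms have the following properties.

- There are at most $2\ell m^{\ell-1}$ of length $\ell$. Indeed, all left extensions precede all right extensions, and each sequence of extensions leaves at most one open and one closed term.
- A vertex $u$ occurs at most $d_u-1$ times in the interior of $\gamma$, because these occurrences were created at distinct lengths below $d_u$.
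- By (4), $\|A\|_F\le(2m)^{-(\ell-1)}d_\gamma^{-1/2}\|\Delta\|_F$. In a closed term, $|\langle A,\Sigma_{v_0}\rangle|\le\sqrt{k/d_{v_0}}\,\|A\|_F$.
- An end $\Gamma_u$ remains only if $d_u\le\ell$. So every end satisfies $\mathbb E\|E\|_F^2\le k(K^2+\ell)$.

**Step 2: The size of one walk.** We claim that for these walks, all unit vectors $y,y'$, and all fixed values of the $\Gamma_u$,
$$|\mathbb E_W\,y^\top\nabla_\gamma y'\varphi|^2\le\ell\,3^{\ell-1}d_\gamma,\qquad|\mathbb E_W\operatorname{tr}(\nabla_\gamma)\varphi|^2\le\ell\,3^{\ell-1}d_\gamma d_{v_0}.\tag{9}$$
For a homogeneous polynomial $P$, integration by parts in $W$ gives $\mathbb E_WP(\nabla)\varphi=\mathbb E_W[\varphi\cdot{:}P(W){:}]$, where ${:}P(W){:}$ is its Wick polynomial. The covariance of two Wick monomials of equal degree is the sum, over bijections between their factors, of the product of the paired covariances (Janson, 1997, Chapter 3). By Cauchy–Schwarz, the left sides of (9) are therefore bounded by sums over bijections $\pi$ between the steps of two copies of $\gamma$. Paired steps must use the same edge.

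Each pair of steps links their row indices and links their column indices. This defines a graph on the positions of the two copies, in which interior positions have degree two. In the first case of (9), its components are cycles and two paths. A cycle of positions at vertex $u$ contributes $d_u$. A path contributes an inner product of unit vectors, of absolute value at most one.

Choose $\pi(1),\dots,\pi(\ell)$ in order, and charge each cycle to its largest position $i$ in the first copy. There are at most $\ell$ choices for $\pi(1)$. Given $\pi(1),\dots,\pi(i)$, there are at most $2d_{v_i}$ choices for $\pi(i+1)$, since at most $2(d_{v_i}-1)+2$ steps touch $v_i$.

At most one of these choices closes a cycle charged to $i$. Indeed, the rest of that cycle is already present, as a path from position $i$ to a position in the second copy, and $\pi(i+1)$ must be the one unpaired step there. So position $i$ contributes a total factor of at most $3d_{v_i}$.

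For the trace, positions $0$ and $\ell$ are identified. The cycle through this position of the first copy contributes one further factor $d_{v_0}$. This proves (9).

**Step 3: Summation.** By Steps 1 and 2, each final term of length $\ell$ has absolute value at most $C\ell^{3/2}(\sqrt3/(2m))^{\ell-1}\|\Delta\|_F$. Hence (7) is bounded in absolute value by
$$C\|\Delta\|_F\sum_{\ell\ge1}\ell^{5/2}(\sqrt3/2)^{\ell-1}\le C'\|\Delta\|_F.\qquad\square$$

### C Proofs of the Main Results

We take unions over a bounded number of events and rescale $\eta$ without comment. We also use standard bounds on Gaussian matrices (Vershynin, 2018, Chapter 4).

#### C.1 Proof of Theorem 1

Rescale so that each copy $X^{(t)}$ has unit noise variance. Let $P_v^t$ project onto $\mathcal K_v^t$, and put
$$R_v^t=F_v^\top(I-P_v^t)F_v,\qquad H_v^t=\sum_{w\sim v}(S_w-R_w^t).$$

**Step 1: Initialization.** With probability at least $1-\eta$,
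$$\|(R_v^0)^{1/2}(R_w^0)^{1/2}\|^2\le C_0\sqrt{d_vd_w}\qquad\text{for all }v\sim w.\tag{10}$$
To see this, assume $d_v\le d_w$. Let $V$ have $r$ orthonormal columns whose span contains the columns of $F_w$, and put $Y=X_{vw}^{(0)}V$. Then
$$X_{vw}^{(0)}X_{vw}^{(0)\top}-(d_w-r)I=YY^\top+N,$$
where $N$ is a centered Wishart matrix with $\|N\|\le C\sqrt{d_vd_w}$. Let $P$ project onto the top $r$ eigenvectors of $YY^\top+N$. Its $(r+1)$st eigenvalue is at most $\|N\|$, so $\|(I-P)Y\|^2\le2\|N\|$. The noise in $Y$ has norm at most $C\sqrt{d_v}$. Thus $\|(I-P)F_vF_w^\top\|^2\le C\sqrt{d_vd_w}$, which implies (10).

**Step 2: One round.** There is a constant $\lambda_0\ge2mC_0$ such that, with probability at least $1-\eta$, for all $v$ and $1\le t\le t_*$,
$$R_v^t\preceq R_v^{t-1}-\Psi_{\lambda_0d_v}(R_v^{t-1},H_v^{t-1}).\tag{11}$$
Condition on the earlier copies. Write $(I-P_v^{t-1})F_v=O\Xi$, where the $j\le r$ columns of $O$ are an orthonormal basis of its column space. The case $j=0$ is trivial.

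Apply each $X_{vw}^{(t)}$ to an orthonormal basis of $\mathcal K_w^{t-1}$, concatenate the results, and project away $\mathcal K_v^{t-1}$. Multiply on the right by $j$ orthonormal columns whose span contains the row space of the mean. In an orthonormal basis of $(\mathcal K_v^{t-1})^\perp$ starting with $O$, the result is
$$\begin{pmatrix}a+W_1\\W_2\end{pmatrix},\qquad aa^\top=\Xi H_v^{t-1}\Xi^\top,$$
where $a$ is $j\times j$ and $W_1,W_2$ are standard Gaussian.

Put $b=a+W_1$. For every fixed $a$, we have $\mathbb P(\|b^{-1}\|\ge u)\le2.35\sqrt j/u$ (Sankar, Spielman and Teng, 2006). With the required probability, therefore, $\|b^{-1}a\|=\|I-b^{-1}W_1\|\le C$ and $\|W_2\|^2\le Cd_v$. The squared distance of $(z,0)$ from the column span above is then at most
$$\min_y\big\{|z-y|^2+Cd_v|b^{-1}y|^2\big\}=z^\top\Big(I+\frac{bb^\top}{Cd_v}\Big)^{-1}z\le z^\top\Big(I+\frac{aa^\top}{\lambda_0d_v}\Big)^{-1}z .$$
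Together with (5), this proves (11).

**Step 3: A bounded number of rounds suffices.** Assume (10) and (11). For families $D\succeq0$, define the increasing map
$$\mathcal M(D)_v=\Psi_{\lambda_0d_v}\Big(R_v^0,\ \sum_{w\sim v}(S_w-R_w^0+D_w)\Big).$$
Let $D^t=\mathcal M^t(0)$, and let $D^*$ be the decreasing limit of $\mathcal M^t(R^0)$. Induction using (11) and the monotonicity of (5) gives
$$D^t\preceq D^*,\qquad R^0-R^t\succeq D^t,\qquad S-R^0+D^*\succeq Q(\lambda_0).\tag{12}$$

For matrices $x,y\succeq0$ and $K\ge1$, operator monotonicity of $f$ gives
$$f(Kx+y)\preceq f(Kx+\|y\|I)\preceq Kf(x)+\|y\|I.$$
Put $J_v=R_v^0/\sqrt{d_v}$. By (10) and $\lambda_0\ge2mC_0$, it follows that $\mathcal M(KD+\epsilon J)\preceq K\mathcal M(D)+\epsilon J/2$. In particular,
$$D^*\preceq KD^t+\epsilon J\quad\Longrightarrow\quad D^*\preceq KD^{t+1}+\epsilon J/2.\tag{13}$$

Regard these families as block-diagonal matrices on the range of $J$, in coordinates where $J=I$. Put $\nu=mr$, and let $\mu_1\ge\dots\ge\mu_{\nu+1}=0$ be the eigenvalues of $D^*$, padded with zeros. We claim that for $0\le j\le\nu$,
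$$D^*\preceq3^jD^{j(2\nu+1)}+2\cdot3^j\mu_{j+1}I.\tag{14}$$
This is clear for $j=0$. Suppose it holds for $j-1$, and put $K=3^{j-1}$ and $D=D^{j(2\nu+1)}$. Applying (13) $2\nu+1$ times gives $D^*\preceq KD+\mu_jI/4$. If $\mu_j=0$, we are done. Otherwise split a vector as $y=y_1+y_2$, where $y_1$ is its projection onto the top $j$ eigenvectors of $D^*$. Then
$$y_1^\top D^*y_1\le\tfrac{4K}3\,y_1^\top Dy_1\le\tfrac{8K}3\,(y^\top Dy+y_2^\top Dy_2),$$
$$y_2^\top Dy_2\le y_2^\top D^*y_2\le\mu_{j+1}|y|^2.$$
Since $y^\top D^*y=y_1^\top D^*y_1+y_2^\top D^*y_2$, this proves (14).

Taking $j=\nu$ and using (12), we get $S-R^{t_*-1}\succeq3^{-\nu}Q(\lambda_0)$. One more application of (11) and (5) yields
$$S_v-R_v^{t_*}\succeq\Psi_{3^\nu\lambda_0d_v}\Big(S_v,\sum_{w\sim v}Q_w(\lambda_0)\Big)\succeq Q_v(3^\nu\lambda_0).$$

**Step 4: Alignment.** Put $M_v=U_v^\top F_v$, so that $M_v^\top M_v=S_v-R_v^{t_*}$. The Stage 2 data are $M_vM_w^\top$ plus a bounded number of independent Gaussian noise entries. Comparing the objective at $\widehat M$ and at $M$ shows that $\sum_{\mathcal E}\|\widehat M_v\widehat M_w^\top-M_vM_w^\top\|_F^2\le C$ with probability at least $1-\eta$.

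In the original units, $(M,\widehat M)$ therefore satisfies (3) with $\lambda=C\sigma^2$. Normalization has not been used so far. For a normalized profile, orthogonality gives
$$\operatorname{err}^2=\sum_g\operatorname{tr}R_g^{t_*}+\operatorname{dist}(\widehat M_{\mathcal G},M_{\mathcal G})^2\le\rho^2(S,C\sigma^2).\qquad\square$$

#### C.2 Proof of Theorem 2

Take $\sigma=1$, let $\lambda$ be a sufficiently small constant, and write $\mathcal R=\sum_g\operatorname{tr}R_g$. With the notation of (6), define $3r\times3r$ diagonal matrices
$$x_v=\operatorname{diag}(x_{v1},\dots,x_{vr},0,\dots,0),\qquad D_v=(x_v+d_v^{-1/2}I)^{1/2}.$$
Let $\xi_v,\zeta_v\in\mathbb R^{d_v\times3r}$ be independent standard Gaussian matrices, and put
$$G_v=d_v^{-1/2}\big(\xi_vx_v^{1/2}+\zeta_v(I-x_v)^{1/2}\big),\qquad T_v=\begin{pmatrix}\Xi_v\\0\end{pmatrix}\in\mathbb R^{3r\times r}.$$
The entries of $G_v$ are independent $N(0,1/d_v)$. So $F_v=G_vT_v$ realizes $\mathsf P_S$, and any other family $T'$ realizes the profile $S_v'=T_v'^\top T_v'$.

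Given $\xi$, the data have the form in Proposition 2, with
$$\Gamma_v=G_vD_v^{-1},\qquad\Sigma_v=(I-x_v)D_v^{-2}/d_v,\qquad B(T)_{vw}=D_vT_vT_w^\top D_w .$$
Here $\sqrt{d_v}\|\Sigma_v\|\le1$. Also $\|N_v\|\le\|\xi_v\|/\sqrt{d_v}\le K$ for all $v$ with probability at least $1-\eta$, for a constant $K\ge1$.

We have $T_w^\top D_w^2T_w\preceq2Q_w+R_w/\sqrt{d_w}$. Using (6) for the first summand and the third bound of Lemma 1 for the second gives
$$\|(I-x_v)^{1/2}D_v^{-1}T_vT_w^\top D_w\|^2\le2\lambda d_v+\lambda d_v=3\lambda d_v.\tag{15}$$
Thus $\sqrt{d_v}\|\Sigma_vB(T)_{vw}\|\le\sqrt{3\lambda}$, and (4) holds for small $\lambda$.

**Step 1: The residual cannot be estimated.** In each group $g$, form $\lfloor d_g/(r+1)\rfloor$ disjoint batches of $r+1$ rows. Fix a batch $\mathcal I$, and condition on $\xi$ and on the rows $\zeta_{\mathcal I}$ of $\zeta_g$. Enlarging $K$, we may assume that also $\|\xi_{\mathcal I}\|,\|\zeta_{\mathcal I}\|\le K$.

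Split the batch off as a new vertex $u$, deleting $g$ if no rows remain. Set $\Sigma_u=0$ and $N_u=(I_{r+1}\ \ 0)$. For $w\sim g$, let $B_{uw}$ be $G_{\mathcal I}D_g^{-1}B(T)_{gw}$, padded with zero rows. Since $\|G_{\mathcal I}D_g^{-1}\|\le2K$, the hypotheses of Proposition 2 hold on the enlarged graph for small $\lambda$.

By (15), replacing $\zeta_{\mathcal I}$ by zero changes $B_{uw}$ by at most $K\sqrt{6\lambda}$ in norm. So the conditional law of the data is within $C\sqrt\lambda\le\eta$ of a law that does not depend on $\zeta_{\mathcal I}$.

Let $y\in\mathbb R^{r+1}$ be a unit vector orthogonal to the columns of $\widehat\Theta_{\mathcal I}$. For every $A$,
$$\|\widehat\Theta_{\mathcal I}A-\Theta_{\mathcal I}\|_F\ge|\Theta_{\mathcal I}^\top y|.$$
If the data were independent of $\zeta_{\mathcal I}$ given $\xi$, then $\Theta_{\mathcal I}^\top y$ would be conditionally Gaussian with covariance $R_g/d_g$. Its squared norm would be at least $\eta^2\operatorname{tr}R_g/(rd_g)$ with probability at least $1-\eta$. Under the true law, this bound therefore fails with probability at most $3\eta$.

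Give each batch of $g$ the weight $\operatorname{tr}R_g/d_g$. By Markov's inequality, the failing batches carry at most half the total weight with probability at least $1-6\eta$. On this event, $\operatorname{dist}(\widehat\Theta,\Theta)^2\ge c\mathcal R$. Finally, $\operatorname{dist}(\widehat\Theta,\Theta)\le\|\Theta\|\operatorname{err}$, and $\|\Theta\|\le C$ with probability at least $1-\eta$. This proves the last assertion of the theorem.

**Step 2: A two-point bound.**

**Lemma 2.** *Suppose $T'_{\mathcal G}$ has rank $r$ and $\|B(T')_{vw}-B(T)_{vw}\|\le C_1\sqrt\lambda$ on all edges. Put $\delta=\operatorname{dist}(T'_{\mathcal G},T_{\mathcal G})$. If $\lambda$ is small enough in terms of $r,m,\eta,C_1$, then the two data laws are within $\eta$ in total variation, and every estimator satisfies*
$$\mathsf P_S\{\operatorname{err}^2<c(\mathcal R+\delta^2)\}+\mathsf P_{S'}\{\operatorname{err}^2<c(\mathcal R+\delta^2)\}\le1+\eta.$$

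*Proof.* For small $\lambda$, $B(T')$ also satisfies (4). By Proposition 2, the two joint laws of $\xi$ and the data are within $\eta+C\sqrt\lambda$.

Let $C_2$ be a large constant. If $\delta^2\le C_2\mathcal R$, Step 1 gives the result. Otherwise, let $\Theta$ and $\Theta'$ stack the $G_gT_g$ and the $G_gT_g'$, and put $\overline\Theta=\mathbb E[\Theta\mid\xi]$. With probability at least $1-\eta$:

- $\|\Theta-\overline\Theta\|_F^2\le C\mathcal R$ and $\|\Theta\|_F+\|\overline\Theta\|_F\le C$;
- $|G_gy|\ge c_1|y|$ on the column span of $(T_g\ \ T_g')$ for every $g$, since this span has dimension at most $2r\le d_g$.

On this event, $\operatorname{dist}(\Theta',\Theta)\ge c_1\delta$. For large $C_2$, it follows that $\operatorname{dist}(\Theta',\overline\Theta)\ge c_1\delta/2$.

Consider the test $\mathcal A=\{\operatorname{dist}(\widehat\Theta,\overline\Theta)\le c_1\delta/4\}$, which uses only $\xi$ and the estimate. Let $c'$ be small. If the truth is $\Theta$, then $\operatorname{err}<c'\delta$ implies $\mathcal A$. If the truth is $\Theta'$ and $\operatorname{err}<c'\delta<1$, the projections onto the column spaces of $\widehat\Theta$ and $\Theta'$ differ by at most $\operatorname{err}$ in norm, so $\mathcal A$ fails. The total variation bound completes the proof. $\square$

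**Step 3: Lifting a pair from (3).** Choose $(M,M')$ satisfying (3) with $\operatorname{dist}(M'_{\mathcal G},M_{\mathcal G})\ge\omega/2$. We may assume that $M'_{\mathcal G}$ has rank $r$, at the cost of relaxing the last bound in (3) to $2\lambda$. To do so, append to each $M_g'$ a small multiple of the projection onto $\ker M'_{\mathcal G}$, append zero rows to $M_g$, and rotate back to $2r$ rows. The distance is unchanged.

Fix $v$ and drop its subscript. The Gram inequalities in (3) provide contractions $V_1,V_2$ with
$$M=V_1\Xi,\qquad\operatorname{diag}(\sqrt{x_i})\,\Xi=V_2M .$$
Let $P$ project onto the coordinates $i\le r$ with $x_i>d^{-1/2}$, and put $V_3=P\operatorname{diag}(x_i^{-1/2})V_2$, inverting only on those coordinates. Then $V_3M=P\Xi$ and $\|V_3\|\le d^{1/4}$. Define
$$\Lambda=\begin{pmatrix}V_3\\I-V_1V_3\end{pmatrix},\qquad T'=\Lambda M',\qquad T^\circ=\Lambda M=\begin{pmatrix}P\Xi\\V_1(I-P)\Xi\end{pmatrix}.$$
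The two blocks of $D\Lambda$ have norms at most $\sqrt2$ and $2$. Hence
$$\|B(T')_{vw}-B(T^\circ)_{vw}\|\le6\sqrt{2\lambda}.$$

Next we compare $T^\circ$ with $T$. On the range of $I-P$ we have $x_i\le d^{-1/2}$ and $1-x_i\ge1/4$. It follows that

- $D(T^\circ-T)=Y\,d^{-1/4}(I-P)\Xi$ for a matrix $Y$ with $\|Y\|\le\sqrt3$;
- $T^{\circ\top}D^2T^\circ\preceq T^\top D^2T$;
- $\|T^\circ-T\|_F^2\le8\operatorname{tr}R$;
- $\|d_v^{-1/4}(I-P_v)\Xi_vT_w^\top D_w\|^2\le24\lambda$ for $w\sim v$, by (15).

Now write
$$B(T^\circ)_{vw}-B(T)_{vw}=D_v(T_v^\circ-T_v)T_w^{\circ\top}D_w+D_vT_v(T_w^\circ-T_w)^\top D_w .$$
Each summand has norm at most $\sqrt{72\lambda}$. So $T'$ satisfies the edge condition of Lemma 2 with an absolute constant $C_1$.

Finally, $(V_1\ \ I)\Lambda=I$, so $|\Lambda y|\ge|y|/\sqrt2$. Thus $T'_{\mathcal G}$ has rank $r$, and
$$\delta\ge\operatorname{dist}(T'_{\mathcal G},T^\circ_{\mathcal G})-\sqrt{8\mathcal R}\ge\frac{\omega}{2\sqrt2}-\sqrt{8\mathcal R}.$$
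Therefore $\mathcal R+\delta^2\ge c\rho^2(S,\lambda)$, and Lemma 2 proves the theorem. $\square$

#### C.3 Proofs of the Explicit Rates

**Proof of Proposition 1.** Since $\sum_{b\sim g}S_b=H_g+\sum_{b\sim g}R_b$, Lemma 1 gives
$$\Big\|R_g^{1/2}\Big(\sum_{b\sim g}S_b\Big)R_g^{1/2}\Big\|\le\lambda\Big(d_g+\sum_{b\sim g}\sqrt{d_gd_b}\Big),$$
which implies (a).

For (b), take $(M,M')$ satisfying (3). When $q_v>0$, put $A_v=M_v^+M_v'$, where $M_v^+$ is the pseudoinverse. On each edge of finite length, $A_gA_b^\top=I+E_{gb}$ with $\|E_{gb}\|\le\varepsilon_{gb}$. For consecutive vertices $b,g,b'$ on a path of length at most $1/2$,
$$A_b^\top=A_{b'}^\top(I+E_{gb'})^{-1}(I+E_{gb}).$$
Multiplying along a shortest path gives $A_o^\top=A_b^\top J_b$ with $\|J_b-I\|\le2\operatorname{len}(o,b)$, whenever $\operatorname{len}(o,b)\le1/2$. For $g\sim b$ we also have $\|M_g'A_b^\top-M_g\|_F\le\sqrt{\lambda/q_b}$. Hence
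$$\|M_g'A_o^\top-M_g\|_F\le2\sqrt{\lambda/q_b}+2\sqrt{\operatorname{tr}S_g}\,\operatorname{len}(o,b).\tag{16}$$
Squaring and summing proves (b). The argument remains valid if each $q_v$ is replaced by a lower bound. $\square$

**Proof of Theorem 3.** The resistance of edge $vw$ is $\varepsilon_{vw}^2$. Both $\operatorname{Res}$ and $\operatorname{len}^2$ are comparable to the minimum over paths of the largest edge resistance, so $\operatorname{Res}\asymp\operatorname{len}^2$.

*Upper bound.* Let $\lambda_1=C\sigma^2$ be the level in Step 4 of C.1. Evaluate $q$, $\operatorname{len}$ and $\rho_0$ at $\lambda=\kappa^2\lambda_1$. For any instance in $\mathcal F_\kappa(s)$, the family $(q_vI/\kappa)$ is a subsolution of (2) at level $\lambda_1$. Together with (5), this gives
$$Q_v(\lambda_1)\succeq q_vI/\kappa,\qquad R_v(\lambda_1)\preceq\kappa(s_v-q_v)I.$$
So (16) applies to $(M,\widehat M)$, and the projection error of Stage 1 is at most $C\sum_g(s_g-q_g)$.

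Let $g_*$ maximize $s_g$, so that $s_{g_*}\ge1/m$, and let $o$ be its neighbor with the largest $q_o$. The identity $s_g-q_g=(1/s_g+h_g/(\lambda d_g))^{-1}$ gives
$$\min\{1,\lambda/q_o\}\lesssim s_{g_*}-q_{g_*}.$$
If $\lambda/q_o>1$, then $\rho_0\gtrsim1$ and the bound is trivial. Otherwise, set $\widehat\Theta_g=0$ whenever $\operatorname{len}(g_*,g)>1/4$, and align by $A_o^\top$. There are three kinds of group.

- A discarded group contributes at most $Cs_g\lesssim s_g\min\{1,\operatorname{Res}(g_*,g)\}$.
- By (16), the group $g_*$ contributes at most $C\lambda/q_o$.
- For any other group, let $b$ be the last block on a shortest path from $g_*$ to $g$. The choice of $o$ gives $\operatorname{len}(o,b)\le2\operatorname{len}(g_*,g)\le1/2$. Also $\lambda/q_b=q_g\varepsilon_{gb}^2\le s_g\operatorname{len}(g_*,g)^2$. By (16), the group contributes at most $Cs_g\operatorname{len}(g_*,g)^2$.

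The total is at most $C\rho_0^2(\lambda)$. Since $\operatorname{err}\le\sqrt\kappa\operatorname{dist}(\widehat\Theta,\Theta)$, the upper bound follows.

*Lower bound.* Use the construction of C.2 with $S_v=s_vI$ and $\Xi_v=\sqrt{s_v}I$. If there is only one group, take $T'=T$. Otherwise, choose $g\ne g'$ maximizing $s_gs_{g'}t^2$, where $t^2=\min\{1,\operatorname{Res}(g,g')\}$. Let $\mathcal V_0$ consist of the vertices reachable from $g$ through edges of resistance less than $\operatorname{Res}(g,g')/m$. Then $g'\notin\mathcal V_0$.

Obtain $T'$ by multiplying $T_v$ by $1+t$ for groups in $\mathcal V_0$, and by $(1+t)^{-1}$ for blocks in $\mathcal V_0$. Only the edges leaving $\mathcal V_0$ change. By Lemma 1,
$$\|B(T)_{vw}\|^2\le\Big(2q_v+\frac{s_v-q_v}{\sqrt{d_v}}\Big)\Big(2q_w+\frac{s_w-q_w}{\sqrt{d_w}}\Big)\le\big(2\sqrt{q_vq_w}+\sqrt\lambda\big)^2 .$$
On those edges $t^2q_vq_w\le m\lambda$, so the change has norm at most $(2\sqrt m+1)\sqrt\lambda$. Moreover,
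$$\delta^2\ge\min_A\big\{s_g\|(1+t)A-I\|_F^2+s_{g'}\|A-I\|_F^2\big\}\ge c\,s_gs_{g'}t^2 .$$
Thus Lemma 2 applies with $\mathcal R+\delta^2\ge c\rho_0^2(\lambda)$. For large $\kappa_0$, each of the two Gaussian models lies in $\mathcal F_\kappa(s)$ with probability at least $0.99$. Taking $\eta=0.01$ proves the claim. $\square$

**Proof of Corollary 1.** After normalization, $s_v$ is of order $1$ for the end groups, $d^{\alpha-1}$ for the middle groups, and $d^{1+\beta}$ for the blocks. Fix any constant $\lambda$, and put $x_v=q_v/s_v$ and $\mu=d^{\alpha+\beta-1}/\lambda$.

For large $d$, taking $x_v=1/2$ on the end groups and their blocks, and zero elsewhere, gives a subsolution. Hence $q_b\asymp d^{1+\beta}$ for the end blocks, and each end group has residual $s_g-q_g\asymp d^{-\beta}$. Number the vertices from $b_1$ to $b_{L+1}$ by $0,\dots,2L$. For $0<j<2L$,
$$\frac{x_j}{1-x_j}\asymp\mu\,(x_{j-1}+x_{j+1}).$$

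If $\alpha+\beta\ge1$, then $x_j\asymp1$ and $1-x_j\lesssim1/\mu$. All residuals of groups and all resistances are then $O(d^{-\beta})$, as is the second term of (1).

If $\alpha+\beta<1$, iterating the relation gives $x_j\asymp\mu^{\min\{j,2L-j\}}$. The middle groups have residuals of order $d^{\alpha-1}\le d^{-\beta}$. The smallest conductance lies at the center of the path and has order
$$\frac{d^{\alpha+\beta}}{\lambda}\,\mu^{2L-1}=d\mu^{2L}.$$
So $\operatorname{Res}(g_0,g_{L+1})\asymp\lambda^{2L}d^{2L(1-\alpha-\beta)-1}$, and this pair dominates the second sum in $\rho_0^2$. Theorem 3 gives (1). $\square$
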